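# Anytime Minibatch with Telescoping Gradients: Near-Minimax Rates for Smooth Convex Losses on Networks with Fixed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed stochastic optimization, distant workers supply more data but staler gradients. We determine the cost of this staleness on every undirected network with known, fixed link delays. We assume i.i.d. data, a convex and smooth loss for each sample, and a bounded feasible set. Our scheme, Anytime Minibatch with Telescoping Gradients (AMB-TG), evaluates at most two gradients per sample, so that nearer workers cancel the staleness of farther ones. Its optimality gap is the sum of a statistical term and an accelerated term, both explicit in the amount of computation available within each distance. For deterministic minibatch sizes and high dimension, we prove a lower bound for all randomized algorithms that access samples through values and gradients, even with unlimited bandwidth and sample reuse. The bounds determine the time that each worker needs to reach a given accuracy up to polylogarithmic factors. On unit-speed, unit-delay tori of any fixed dimension of at least two, they match up to constants. On every connected unit-speed, unit-delay network of $n$ workers, the regret over $m$ samples is $O(\sqrt m+n\log n)$, regardless of the diameter or the spectral gap.

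## I. Introduction

A gradient that crosses a network describes a parameter that has since changed. Enlarging a distributed system therefore has two opposing effects: the variance of the aggregate gradient falls, and its staleness grows.

Al-Lawati and Draper [1] study this tension through Anytime Minibatch with Delayed Gradients (AMB-DG). Their workers compute for epochs of fixed duration, as in [2], and continue to compute while messages are in flight. For convex smooth losses, they show that a delay of $\tau$ epochs leaves the leading term of the regret unchanged. The remaining terms grow as $\tau^2$. In their masterless extension, $\tau$ itself grows with the time needed for consensus. This leaves a basic question open. How much of the cost of delay is unavoidable?

We answer this question, up to polylogarithmic factors, when a worker may evaluate the gradient of a sample at two points. This at most doubles the work per sample. Let $V_u(r)$ be the number of samples processed per epoch by the workers whose delay to worker $u$ is less than $r$. The answer is expressed through

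$$
B_u(t)=\frac{\sigma D}{\sqrt{t\,V_u(t)}}+\frac{LD^2}{t^2}H_u(t),
\qquad H_u(t)=1+\sum_{r=1}^{t}\frac1{V_u(r)} . \tag{1}
$$

Here $L$ is the smoothness constant, $\sigma^2$ is the gradient variance at the optimum, and $D$ is the diameter of the feasible set. The first term is the statistical error of the data that could reach $u$ in about $t$ epochs. The second is the rate of accelerated gradient descent without noise or delay, multiplied by $H_u(t)$.

One protocol attains (1) at all workers and all times, after stretching time by a doubly logarithmic factor. Under polynomial volume growth with comparable volumes at comparable radii, a simpler schedule needs no stretching. Conversely, in high dimension no first-order algorithm improves on the best value of (1) near a worker by more than polylogarithmic factors.

To see the size of the gain, suppose that each worker processes one sample per epoch, each hop takes one epoch, and $\sigma\asymp LD$. The table gives the order of the number of epochs after which the centralized error $\sigma D/\sqrt{nt}$ is guaranteed.

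| Network of $n$ workers | Accelerated minibatching | AMB-TG | Lower bound |
|---|---|---|---|
| Ring | $n^{5/3}$ | $n$ | $n$ |
| Two-dimensional torus | $n$ | $\sqrt n$ | $\sqrt n$ |

In both cases, full linear speedup begins on the time scale needed for a message to cross the network.

Sec. II reviews earlier work. Sec. III gives the model and the scheme. Sec. IV states the bounds, Sec. V applies them to specific networks, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

Dekel et al. [3] and Agarwal and Duchi [4] showed that smoothness makes latency a lower-order effect. With accelerated stochastic approximation [5], minibatches collected from within distance $r$ give an error of order

$$
\frac{LD^2r^2}{t^2}+\frac{\sigma D}{\sqrt{t\,V_u(r)}} . \tag{2}
$$

The choice of $r$ trades staleness against data. Woodworth et al. [6] proved that this trade-off is unavoidable, up to logarithms, under intermittent communication with a general bounded-variance oracle. They identify structured losses and stronger oracles as possible ways around it. Tyurin and Richtárik [7] study optimal time complexities on general networks and collect minibatches at a chosen worker over a spanning tree. Kluger et al. [8] give near-optimal gossip rates when the local objectives may differ. These works use one gradient per sample. In (1), the trade-off in $r$ is absent.

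Two gradients of the same sample are the basis of variance reduction [9], [10]. Distributed versions correct local steps with a global gradient at one anchor point and need few communication rounds [11]–[13]. Woodworth and Srebro [14] found the optimal minibatch rate when the variance is bounded only at the optimum. The closest recent work is that of Novoselov et al. [15]. Under intermittent communication and interpolation, they show that sample reuse extends the benefit of local updates to general convex objectives, and they prove lower bounds. All of these results concern a single communication time scale, and in that case our scheme is also a one-anchor method. Our contribution is the rate (1) for arbitrarily many time scales, with constants that do not depend on their number, and its converse on every network.

We borrow several techniques. Nested gradient differences were used for nonconvex problems by Zhou et al. [16]. Paying for variance by pulling the iterate toward an anchor is the idea of Katyusha [17]. The lower bound builds on Nesterov's chain [18], randomly rotated chains with dead zones [19], the graph oracle model [20], and chains that advance with small probability [6], [21]. The new element there is a chain whose links have rarity and stiffness at all dyadic scales, which makes it slow at every location of an arbitrary network.

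## III. AMB-TG Scheme

### A. System Model

There are $n$ workers on a connected undirected graph. They seek a minimizer $w^*$ of

$$
F(w)=\mathbb E_x[f(w,x)],\qquad w\in\mathcal W\subset\mathbb R^d .
$$

Time is divided into epochs $t=1,2,\dots$. Each link has a positive integer delay, and $\rho(i,j)$ denotes the shortest-path delay. A message sent by $i$ at the end of epoch $t$ can reach $j$ at the end of epoch $t+\rho(i,j)$. Communication does not block computation.

In epoch $t$, worker $i$ draws $b_i(t)\ge1$ fresh i.i.d. samples. It evaluates their gradients at no more than two points, chosen at the start of the epoch. To model stragglers, the $b_i(t)$ may be random. They are mutually independent, independent of the data, and identically distributed over $t$. Define

$$
b_i=\frac1{\mathbb E[1/b_i(t)]},\qquad b=\sum_i b_i,\qquad V_u(r)=\sum_{i:\,\rho(u,i)<r}b_i,\qquad \Lambda(t)=\log_2(4bt).
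$$

The protocol knows the delays, the $b_i$, and the constants $L,\sigma,D$ of Sec. IV-A.

### B. Algorithmic Description

The basic unit of the scheme is a *run*. It has a leader $u$, a length $t$, a step size $\alpha$, and a starting point $w_0\in\mathcal W$.

*Shells.* Set $r_{-1}=0$ and $r_0=1$. Let $r_{j+1}$ be the least $r\le t$ with $V_u(r)\ge2V_u(r_j)$, and let $r_J$ be the last radius so defined. For $0\le j\le J$, put

$$
V_j=V_u(r_j),\qquad \tau_j=2r_j-1 .
$$

Shell $j$ consists of the workers with $r_{j-1}\le\rho(u,i)<r_j$. Shell $0$ is the leader. The sum $c_j$ of the $b_i$ over shell $j$ satisfies $c_j\ge V_j/2$.

*Gradient computation.* At step $k$ the leader has a query point $q_k$ and past iterates $w_{k-1},w_{k-2},\dots$, where $w_k=w_0$ for $k\le0$. The anchors of step $k$ are

$$
a_0=q_k,\qquad a_j=w_{k-\tau_j}\quad(1\le j\le J).
$$

A worker $i$ in shell $j<J$ averages $\nabla f(a_j,x)-\nabla f(a_{j+1},x)$ over one minibatch. A worker in shell $J$ averages $\nabla f(a_J,x)$. Denoting this average by $g_{i,k}$, the leader receives

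$$
g_k=\sum_{j=0}^{J}\ \sum_{i\in\text{shell }j}\frac{b_i}{c_j}\,g_{i,k}. \tag{3}
$$

The expectations telescope. Thus $g_k$ is unbiased for the *current* gradient $\nabla F(q_k)$, although only the leader has seen $q_k$.

*Parameter update.* Set

$$
\beta_0=2\alpha L,\qquad \beta_j=\frac{24\alpha L}{V_{j-1}}\quad(1\le j\le J),\qquad S=\sum_{j=0}^J\beta_j .
$$

Starting from $z_0=w_0$, the leader computes, for $k=1,\dots,t$,

$$
q_k=\frac{z_{k-1}+\sum_{j=0}^J\beta_jw_{k-\tau_j}}{1+S},\qquad
z_k=\Pi_{\mathcal W}(z_{k-1}-\alpha g_k),\qquad
w_k=q_k+\frac{z_k-z_{k-1}}{1+S}. \tag{4}
$$

Here $\Pi_{\mathcal W}$ is the Euclidean projection. Both $q_k$ and $w_k$ are convex combinations of points of $\mathcal W$. The run outputs $\bar w=\frac1t\sum_{k=1}^tw_k$.

*Timing.* Number the epochs so that the leader performs step $k$ in epoch $k$. A worker of shell $j$ at distance $\rho$ computes $g_{i,k}$ in epoch $k-\rho$. Its anchors have arrived by then because $\tau_j\ge2\rho+1$. Iterates travel down a shortest-path tree, and (3) is summed on the way up. Allowing $2t$ epochs to distribute $w_0$ and fill the pipeline, a run takes $3t$ epochs. It uses only workers and links within the ball $\{i:\rho(u,i)<t\}$.

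*Serving all workers.* Each worker $v$ holds an estimate $\hat w_v$ and a deterministic *certificate* $\Delta_v$, which bounds the expected gap of that estimate. In epoch 1, it computes a minibatch gradient $g$ at a fixed point of $\mathcal W$. It then sets $\hat w_v\in\arg\min_{w\in\mathcal W}\langle g,w\rangle$ and $\Delta_v=2B_v(1)$.

A *phase of scale $t$* lasts $6t$ epochs and has three steps.

1. Put $\theta_u=\sqrt{B_u(t)\max\{B_u(t),\Delta_u\}}$. Scan the workers in increasing order of $\theta_u$. Make $u$ a leader if its ball is disjoint from the balls of all earlier leaders.
2. Each leader $u$ performs a run of length $t$ from $\hat w_u$, with $\alpha=D^2/(48t\theta_u)$. Its output receives the certificate $32\theta_u$.
3. For $3t$ epochs, every worker keeps and forwards the point with the smallest certificate that it has seen.

Step 1 does not depend on the data and can be precomputed. Throughout, a link carries at most one vector and one scalar per epoch in each direction.

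The *plain schedule* runs one phase at each scale $t=1,2,4,\dots$. The *repeated schedule* runs $\lceil\log_2(2\Lambda(t))\rceil$ phases at each of these scales.

## IV. Convergence Results

### A. Preliminaries

The set $\mathcal W$ is closed and convex, with diameter at most $D$. For every $x$, the loss $f(\cdot,x)$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient, where $L>0$. We assume that $\nabla F=\mathbb E\nabla f$ and

$$
\mathbb E\|\nabla f(w^*,x)-\nabla F(w^*)\|^2\le\sigma^2 .
$$

Unlike [1], we bound the variance only at $w^*$ and need no Lipschitz constant for $F$.

Let $\hat w_v(t)$ be the estimate of worker $v$ at the end of epoch $t$. Its expected optimality gap is

$$
G_v(t)=\mathbb EF(\hat w_v(t))-F(w^*).
$$

The regret $R(T)$ is the sum of $f(\hat w_v(t),x)-f(w^*,x)$ over all workers $v$, all $t\le T$, and all samples $x$ that $v$ draws in epoch $t+1$.

A worker can adopt the estimate of a better-placed worker nearby, so we define

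$$
\mathcal E_v(t)=\min_{u:\,\rho(u,v)<t}B_u(t).
$$

Since $H_u(t)/t$ is nonincreasing, so are $\sqrt t\,B_u(t)$ and $\sqrt t\,\mathcal E_v(t)$. The letters $C$ and $c$ denote positive universal constants.

### B. Regret and Convergence Analysis

**Theorem IV.1.** *Under the assumptions of Secs. III-A and IV-A, the following hold for every worker $v$ and every $t\ge1$.*

*(a) With the repeated schedule,*
$$
G_v(t')\le C\,\mathcal E_v(t)\qquad\text{for all } t'\ge Ct\log_2\Lambda(t).
$$

*(b) With the plain schedule, for every $\gamma\ge0$,*
$$
G_v(t)\le C_\gamma\max_{1\le r\le t}(r/t)^\gamma B_v(r),
$$
*where $C_\gamma$ depends only on $\gamma$.*

Part (b) gives $G_v(t)=O(B_v(t))$ whenever $V_v(2r)/V_v(r)$ is bounded. For the regret, no such condition is needed.

**Corollary IV.2.** *Under the same assumptions, the plain schedule satisfies*
$$
\mathbb E R(T)\le C\sum_{v}\mathbb E[b_v(1)]\sum_{t=1}^TB_v(t).
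$$

For the converse, we grant the algorithm much more than AMB-TG uses. Take $b_i(t)=b_i$ to be deterministic, and let all workers share an infinite indexed pool of i.i.d. samples.

In a *first-order algorithm*, worker $i$ chooses $2b_i$ queries at the start of each epoch. A query names a point $w\in\mathcal W$ and any sample index, old or new. It returns $f(w,x)$ and $\nabla f(w,x)$. Queries and estimates may depend arbitrarily on shared randomness and on every answer that could have reached the worker.

**Theorem IV.3.** *Fix a network, a worker $v$, and an epoch $t$. Let $\mathcal W$ be a Euclidean ball of diameter $D$ in sufficiently high dimension. For every first-order algorithm, there is a problem satisfying Sec. IV-A on which*

$$
G_v(t)\ge c\left[\frac{\sigma D}{\sqrt{tV_v(t)}}+\frac{LD^2}{t^2}+\frac{LD^2}{tV_v(t)}+\frac{LD^2}{t^2\Lambda(t)^5}\min_{u:\,\rho(u,v)<t}H_u(t)\right]. \tag{5}
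$$

*In particular, $G_v(t)\ge c\,\mathcal E_v(2t)/\Lambda(t)^5$. If the variance is required to be at most $\sigma^2$ at every point, (5) holds with each of its last three terms capped at $\sigma^2/L$.*

### C. Discussion

Because $\sqrt t\,\mathcal E_v(t)$ is nonincreasing, a polylogarithmic factor in the error costs only a polylogarithmic factor in time. The two theorems therefore identify the minimax time to reach accuracy $\epsilon$ at worker $v$ as $\min\{t:\mathcal E_v(t)\le\epsilon\}$, up to such factors. Serving all workers at once costs essentially nothing, since the lower bound also applies when the whole network works for $v$ alone.

The sum $H_u$ has a direct interpretation. Shell $j-1$ corrects a staleness of $\tau_j$, with variance proportional to $1/V_{j-1}$. The weight $\beta_j$ pays for that variance and slows the method in proportion to $\tau_j/V_{j-1}$. These costs add across shells. The continuous computation of AMB-DG matters here: each shell delivers a fresh minibatch at every step, so the errors in (3) are martingale differences.

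Theorem IV.1 uses the delays only as upper bounds, because early messages can be buffered. It therefore also covers random delays with known bounds. During a run of length $t$, a worker stores $O(t)$ past iterates.

## V. Application to Specific Networks

In this section minibatch sizes are deterministic, the schedule is plain, and $m=bT$. A *unit network* has $b_i=1$ and unit link delays.

**Corollary V.1.** *Suppose that the assumptions of Sec. IV-A hold.*

*(a) On every connected unit network,*
$$
G_v(t)\le C\left[\frac{\sigma D}{\sqrt{t\min\{t,n\}}}+LD^2\Big(\frac{\log 2t}{t^2}+\frac1{nt}\Big)\right],
$$
$$
\mathbb ER(T)\le C\left[\sigma D\big(\sqrt m+n\log2n\big)+LD^2\big(n+\log2T\big)\right].
$$

*(b) On a unit torus with equal sides and dimension $\kappa\ge2$, the minimax gap of first-order algorithms in high dimension is, up to constants depending on $\kappa$,*
$$
\frac{\sigma D}{\sqrt{t\min\{t^\kappa,n\}}}+\frac{LD^2}{t^2}+\frac{LD^2}{nt}.
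$$

*(c) If $b_i=b_0$ for all $i$ and all pairwise delays equal $\tau$, then*
$$
\mathbb ER(T)\le C\left[\sigma D\big(\sqrt m+n\sqrt{b_0\tau}\big)+LD^2\big(nb_0+n\log2\tau+\log2T\big)\right].
$$
*For $T\ge\tau$, no first-order algorithm improves either term containing $\sigma$ by more than a constant factor.*

Part (c) is the hub-and-spoke model of [1], with the master acting as a relay. There, delay contributes terms of order $\tau$ and $\tau^2\log T$ to the regret bound. For fixed $L$, $D$, $b_0$ and $\sigma>0$, part (c) shows that the true order is $\sqrt\tau$.

On a large two-dimensional torus, part (b) gives an error of order $t^{-3/2}$. The best choice of radius in (2) gives $t^{-1}$.

## VI. Conclusion

For convex smooth losses and i.i.d. data, a second gradient per sample removes the trade-off between using distant data and using fresh gradients. The network affects the minimax time, up to polylogarithmic factors, only through the volume $V_u(t)$ and the sum $H_u(t)$.

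We have not determined the exact logarithmic factors on general networks, including whether the stretching of time in Theorem IV.1(a) is necessary. Unknown or unbounded delays, and the restriction to one gradient per sample, are not covered by our upper bound.

## Appendix A: AMB-TG Convergence Proofs

### A. Analysis of One Run

Write $D_F(a,q)=F(a)-F(q)-\langle\nabla F(q),a-q\rangle$. Applying the standard inequality for convex smooth functions [18, Thm. 2.1.5] to each $f(\cdot,x)$ and taking expectations gives

$$
\mathbb E_x\|\nabla f(a,x)-\nabla f(q,x)\|^2\le2L\,D_F(a,q). \tag{6}
$$

Fix a run with leader $u$ and length $t$. At step $k$, put $a_{J+1}=w^*$ and $\delta_j=D_F(a_j,q_k)$, so that $\delta_0=0$. Let $e_k=\nabla F(q_k)-g_k$. Let $\mathbb E_k$ denote expectation conditioned on $w_0$ and on the minibatches of steps $1,\dots,k-1$.

**Lemma A.1.** *We have $\mathbb E_ke_k=0$ and*
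$$
\mathbb E_k\|e_k\|^2\le\frac{8\sigma^2+32L\delta_{J+1}}{V_u(t)}+24L\sum_{j=1}^J\frac{\delta_j}{V_{j-1}} .
$$

*Proof.* The conditioning fixes the anchors, and the minibatches of step $k$ are independent of it. The first claim follows by telescoping.

For $0\le j\le J$, inserting $\nabla f(q_k,x)$ and using (6) gives

$$
\mathbb E_x\|\nabla f(a_j,x)-\nabla f(a_{j+1},x)\|^2\le4L(\delta_j+\delta_{j+1}).
$$

This bounds the variance of one sample in shell $j<J$. In shell $J$, adding and subtracting $\nabla f(w^*,x)$ bounds that variance by $2\sigma^2+8L(\delta_J+\delta_{J+1})$.

The weighted average over shell $j$ multiplies the single-sample variance by

$$
\sum_{i\in\text{shell }j}\frac{b_i^2}{c_j^2}\,\mathbb E\frac1{b_i(1)}=\frac1{c_j}\le\frac2{V_j}.
$$

The shells are independent, so

$$
\mathbb E_k\|e_k\|^2\le\frac{4\sigma^2}{V_J}+16L\sum_{j=0}^J\frac{\delta_j+\delta_{j+1}}{V_j}.
$$

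The lemma follows from $V_j\ge2V_{j-1}$ and $V_J>V_u(t)/2$. ∎

**Lemma A.2.** $\sum_{j=0}^J\beta_j\tau_j\le288\,\alpha LH_u(t)$.

*Proof.* Fix $1\le r<r_J$, and let $j$ be the first index with $r_j>r$. Then $V_u(r)<2V_{j-1}$. Since the volumes at least double,

$$
\sum_{l:\,r_l>r}\frac1{V_{l-1}}\le\frac2{V_{j-1}}\le\frac4{V_u(r)}.
$$

Summing over $r$ gives $\sum_{j\ge1}(r_j-1)/V_{j-1}\le4(H_u(t)-1)$. For $j\ge1$ we have $r_j\ge2$, and hence $\tau_j\le3(r_j-1)$. Finally, $\beta_0\tau_0=2\alpha L$. ∎

**Lemma A.3.** *If $\mathbb EF(w_0)-F(w^*)\le\Delta$ and $\alpha\le V_u(t)/(32L)$, then*

$$
\mathbb EF(\bar w)-F(w^*)\le\frac{288\,\alpha LH_u(t)\Delta}{t}+\frac{D^2}{2\alpha t}+\frac{8\alpha\sigma^2}{V_u(t)} . \tag{7}
$$

*Proof.* By (4),

$$
\sum_{j=0}^J\beta_j(w_{k-\tau_j}-q_k)+(w^*-q_k)=w^*-z_{k-1}.
$$

Expand each $F(w_{k-\tau_j})$ and $F(w^*)$ around $q_k$, and discard the nonnegative term $\beta_0D_F(w_{k-1},q_k)$. This gives

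$$
(1+S)F(q_k)\le\sum_{j=0}^J\beta_jF(w_{k-\tau_j})+F(w^*)+\langle\nabla F(q_k),z_{k-1}-w^*\rangle-\sum_{j=1}^J\beta_j\delta_j-\delta_{J+1}. \tag{8}
$$

Smoothness and $1+S\ge2\alpha L$ give

$$
(1+S)F(w_k)\le(1+S)F(q_k)+\langle\nabla F(q_k),z_k-z_{k-1}\rangle+\frac{\|z_k-z_{k-1}\|^2}{4\alpha}. \tag{9}
$$

The projection step and Young's inequality give, respectively,

$$
\langle g_k,z_k-w^*\rangle\le\frac{\|z_{k-1}-w^*\|^2-\|z_k-w^*\|^2-\|z_k-z_{k-1}\|^2}{2\alpha}, \tag{10}
$$

$$
\langle e_k,z_k-w^*\rangle\le\langle e_k,z_{k-1}-w^*\rangle+\alpha\|e_k\|^2+\frac{\|z_k-z_{k-1}\|^2}{4\alpha}. \tag{11}
$$

Add (8)–(11). The terms in $\|z_k-z_{k-1}\|^2$ cancel, and $\langle e_k,z_{k-1}-w^*\rangle$ has mean zero. By Lemma A.1, the choice of the $\beta_j$, and the bound on $\alpha$,

$$
\alpha\,\mathbb E_k\|e_k\|^2\le\frac{8\alpha\sigma^2}{V_u(t)}+\sum_{j=1}^J\beta_j\delta_j+\delta_{J+1}.
$$

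Writing $\epsilon_k=\mathbb EF(w_k)-F(w^*)\ge0$, we obtain

$$
\epsilon_k+\sum_{j=0}^J\beta_j(\epsilon_k-\epsilon_{k-\tau_j})\le\frac{\mathbb E\|z_{k-1}-w^*\|^2-\mathbb E\|z_k-w^*\|^2}{2\alpha}+\frac{8\alpha\sigma^2}{V_u(t)} .
$$

Sum over $k\le t$ and use $\sum_{k=1}^t(\epsilon_k-\epsilon_{k-\tau_j})\ge-\tau_j\Delta$. Lemma A.2 and the convexity of $F$ then give (7). ∎

### B. Proof of Theorem IV.1

*The certificates are valid.* Let $w^\circ$ be the point queried in epoch 1. The standard deviation of $\nabla f(w^\circ,x)$ is at most $\sigma+LD$. Smoothness, convexity, and the choice of $\hat w_v$ give

$$
F(\hat w_v)-F(w^*)\le\langle\nabla F(w^\circ)-g,\hat w_v-w^*\rangle+LD^2/2 .
$$

The expectation is at most $(\sigma+LD)D/\sqrt{b_v}+LD^2/2\le2B_v(1)$.

Now consider a leader $u$ in a phase of scale $t$. Since $H_u(t)\ge t/V_u(t)$, we have $\theta_u\ge B_u(t)\ge LD^2/(tV_u(t))$. Its step size therefore satisfies the condition of Lemma A.3. The right side of (7) is at most

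$$
\frac{6B_u(t)\Delta_u}{\theta_u}+24\theta_u+\frac{B_u(t)^2}{6\theta_u}\le32\theta_u .
$$

Forwarding compares deterministic numbers, so it preserves validity.

*Progress in one phase.* Every worker $u$ is within distance $2t$ of a leader $u'$ with $\theta_{u'}\le\theta_u$. After $3t$ epochs of forwarding,

$$
\Delta_v^{\rm new}\le32\min_{u:\,\rho(u,v)<t}\theta_u\le32\theta_v . \tag{12}
$$

Certificates never increase.

*Part (a).* Fix a scale $t$, and let $X_u=\max\{1,\Delta_u/B_u(t)\}$. Before the first phase of this scale,

$$
X_u\le 2B_u(1)/B_u(t)\le2bt^2\le2^{2\Lambda(t)} .
$$

By (12), a phase replaces $X_u$ by at most $32\theta_u/B_u(t)=32\sqrt{X_u}$. Hence, in the $\ell$-th phase of this scale,

$$
32\theta_u/B_u(t)\le1024\cdot2^{2\Lambda(t)/2^\ell}.
$$

In the last phase the right side is at most $2048$, so (12) gives $\Delta_v\le2048\,\mathcal E_v(t)$. This phase ends by epoch $Ct\log_2\Lambda(t)$. For general $t$, round up to a power of two and use the monotonicity of $\mathcal E_v$.

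*Part (b).* Let

$$
A_p=\max_{0\le l\le p}2^{-\gamma(p-l)}B_v(2^l),\qquad K=1024\cdot2^\gamma .
$$

We claim that $\Delta_v\le KA_p$ after the phase of scale $2^p$. For $p=0$, this follows from (12) and the initial certificate. For $p\ge1$, we have $A_{p-1}\le2^\gamma A_p$ and $B_v(2^p)\le A_p$. Thus (12) gives $\Delta_v\le32\sqrt{K2^\gamma}A_p=KA_p$.

At any epoch $t\ge7$, the last completed scale lies in $[t/24,t]$. For $t<7$, the initial certificate suffices. This proves (b). ∎

### C. Proof of Corollary IV.2

By independence, $\mathbb ER(T)=\sum_v\mathbb E[b_v(1)]\sum_{t\le T}G_v(t)$. Theorem IV.1(b) with $\gamma=2$ and the monotonicity of $B_v$ give

$$
\sum_{t\le T}G_v(t)\le C\sum_{t\le T}\ \sum_{2^l\le t}\frac{4^l}{t^2}B_v(2^l)\le2C\sum_{2^l\le T}2^lB_v(2^l)\le4C\sum_{t\le T}B_v(t).\qquad∎
$$

## Appendix B: Proof of Theorem IV.3

A *slot* is one query opportunity, specified by a worker, an epoch, and a position among that worker's queries. A slot of worker $i$ in epoch $e$ *precedes* a slot of worker $j$ in epoch $e'$ if $e+\rho(i,j)<e'$. By the triangle inequality, this is a strict partial order, written $\prec$.

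Treat $\hat w_v(t)$ as a query of worker $v$ in epoch $t+1$. It depends only on the set $\Omega$ of slots preceding it. Every worker $u$ with a slot in $\Omega$ has $\rho(u,v)<t$, so

$$
N:=|\Omega|\le2tV_v(t).
$$

Center $\mathcal W$ at the origin. It suffices to give one instance for each term of (5).

### A. The Statistical Term

Assume $\sigma>0$. Take $f(w,x)=x\langle\nu,w\rangle$, where $\nu$ is a unit vector and $x\sim\mathcal N(\pm\mu,\sigma^2)$ with a uniformly random sign. Let $\mu=\sigma/(2\sqrt{N'})$ for any $N'\ge N$.

The output depends on at most $N'$ samples. The Kullback–Leibler divergence between its two laws is therefore at most $2N'\mu^2/\sigma^2=1/2$. By Pinsker's inequality, $\langle\nu,\hat w_v(t)\rangle$ fails to have the optimal sign with probability at least $1/4$. Such a failure costs at least $\mu D/2$. Averaged over the sign,

$$
G_v(t)\ge\frac{\sigma D}{16\sqrt{N'}} . \tag{13}
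$$

### B. A Chain with Random Links

Choose a length $M$, stiffnesses $s_1,\dots,s_M\ge1$, and probabilities $\pi_1,\dots,\pi_M\in(0,1]$. With $s_{M+1}=0$, define

$$
m_l=s_l+s_{l+1},\qquad \mathcal M=\sum_{l=1}^Mm_l,\qquad \mathcal R=\sum_{l=1}^M\frac1{\pi_ls_l},
$$

$$
h=\frac D{2\sqrt{\mathcal M}},\qquad \eta=\frac h{4M},\qquad \zeta_l=\frac h{2\mathcal R\pi_ls_l},\qquad \epsilon=\frac{Lh^2}{16\mathcal R}=\frac{LD^2}{64\mathcal M\mathcal R}.
$$

Let $\nu_1,\dots,\nu_M$ be a uniformly random orthonormal family. Put $y_0=h$ and $y_l(w)=\langle\nu_l,w\rangle/\sqrt{m_l}$. A sample $x\in\{0,1\}^M$ has independent coordinates with $\Pr(x_l=1)=\pi_l$. Its loss is

$$
f(w,x)=\frac L4\sum_{l=1}^Mx_ls_l\,\phi_l\big(y_{l-1}(w)-y_l(w)-\eta\big),\qquad
\phi_l(z)=\max_{0\le a\le\zeta_l}(2az-a^2). \tag{14}
$$

We call the $l$-th summand *link $l$*.

*The instance is admissible.* Each $\phi_l$ is nonnegative and convex, and it vanishes for $z\le0$. Its derivative is $2$-Lipschitz and lies in $[0,2\zeta_l]$. For a direction $\dot w$, with corresponding increments $\dot y_l$ and $\dot y_0=0$,

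$$
\frac L2\sum_ls_l(\dot y_{l-1}-\dot y_l)^2\le L\sum_lm_l\dot y_l^2\le L\|\dot w\|^2 .
$$

Hence every loss is convex and $L$-smooth. The point $w^*=h\sum_l\sqrt{m_l}\,\nu_l$ has norm $D/2$. Every loss and its gradient vanish there, so the variance at $w^*$ is zero.

At any other point, use the independence of the $x_l$ and the bound $\|\nabla(y_{l-1}-y_l)\|^2\le2/s_l$. The variance is at most

$$
\frac{L^2}2\sum_l\pi_ls_l\zeta_l^2=2L\epsilon . \tag{15}
$$

*An unfinished chain is costly.* If $y_M(w)\le\eta/2$, the arguments of the $\phi_l$ sum to at least $h/2$. Taking $a=\zeta_l$ in (14) gives

$$
F(w)-F(w^*)\ge\frac L4\Big(\frac h{\mathcal R}\cdot\frac h2-\frac{h^2}{4\mathcal R}\Big)=\epsilon . \tag{16}
$$

For $0\le l<M$, let *execution $l$* be the execution of the algorithm after all links beyond $l$ are deleted from (14). It uses the same pool and the same internal randomness. Call a slot an *$l$-hit* if the sample that it queries in execution $l-1$ has $x_l=1$.

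Execution $l-1$ does not depend on coordinates $l,\dots,M$ of the samples. Exposing the sample coordinates in order therefore shows that, for any fixed $Z\subseteq\Omega$ and any set $I$ of links,

$$
\Pr\big(Z\text{ contains an }l\text{-hit for every }l\in I\big)\le\prod_{l\in I}|Z|\pi_l . \tag{17}
$$

A *full path* is a sequence $\omega_1\prec\dots\prec\omega_M$ in $\Omega$ in which each $\omega_l$ is an $l$-hit.

**Lemma B.1.** *Suppose that a full path exists with probability at most $1/4$. Then, for sufficiently large $d$, some choice of the $\nu_l$ gives $G_v(t)\ge\epsilon/2$.*

*Proof.* Let $\mathcal A$ be the event that, for all $1\le l\le i\le M$, every query $w$ of execution $l-1$ in $\Omega$, and its output, satisfies $|\langle\nu_i,w\rangle|\le\eta/2$.

Conditioned on $\nu_1,\dots,\nu_{l-1}$, the pool, and the internal randomness, these queries are fixed. The vector $\nu_i$ is then uniform on the unit sphere of a subspace of dimension at least $d-M$. Chebyshev's inequality and a union bound give

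$$
\Pr(\mathcal A^c)\le\frac{(N+1)M^2D^2}{(d-M)\eta^2},
$$

which is at most $1/4$ for large $d$.

In the actual execution, call link $l$ *active* at a slot if $x_l=1$ and the argument of $\phi_l$ is positive. An inactive link contributes nothing to the answer. Let $P(\omega)$ be the largest index of a link active at a predecessor of $\omega$, or zero if there is none.

Suppose that $P(\omega)\le l-1$, where $l\le M$. By induction along $\prec$, the query at $\omega$ is the same as in execution $l-1$. On $\mathcal A$, it follows that no link beyond $l$ is active at $\omega$. Moreover, link $l$ can be active there only if $\omega$ is an $l$-hit.

Now suppose that $\mathcal A$ holds and that $P=M$ at the output. Choose a minimal predecessor $\omega_M$ at which link $M$ is active. By the preceding paragraph, $P(\omega_M)=M-1$ and $\omega_M$ is an $M$-hit. Repeating this choice among the predecessors of $\omega_M$ produces a full path.

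Thus, with probability at least $1/2$, the event $\mathcal A$ holds and $P\le M-1$ at the output. The output then agrees with execution $M-1$, so $y_M\le\eta/2$ and (16) applies. Averaging over the $\nu_l$ completes the proof. ∎

### C. Three Choices of Chain

*Second term.* Take $M=t+1$ and $s_l=\pi_l=1$. Epochs strictly increase along $\prec$, so no full path exists. Here $\mathcal M\mathcal R\le2(t+1)^2$.

*Third term.* Take $M=1$, $s_1=1$, and $\pi_1=1/(4N)$. By (17), a full path has probability at most $1/4$. Here $\mathcal M\mathcal R=4N$.

*Fourth term.* Write $\Lambda=\Lambda(t)$ and

$$
\Gamma=\min_{u:\,\rho(u,v)<t}\ \max_{1\le r\le t}\frac r{V_u(r)} .
$$

Then $\Gamma\le t$. Since $\sum_{r\le t}1/r\le\Lambda$,

$$
\min_{u:\,\rho(u,v)<t}H_u(t)\le1+\Lambda\Gamma . \tag{18}
$$

If $\Gamma\le1$, the second term of (5) already dominates the fourth up to a constant. Assume that $\Gamma>1$.

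Let $s_l$ be the largest power of two dividing $l$, and set

$$
\pi_l=s_l^{-2},\qquad k=\lceil8\Lambda\rceil,\qquad M=\big\lceil1+8kt/\sqrt\Gamma\big\rceil\le10kt/\sqrt\Gamma .
$$

Since $\sum_{l\le M}s_l\le M(1+\log_2M)$,

$$
\mathcal M\mathcal R\le2M^2(1+\log_2M)^2\le Ct^2\Lambda^4/\Gamma . \tag{19}
$$

It remains to bound the probability of a full path. For each worker $u$ with $\rho(u,v)<t$, choose $r(u)\le t$ with $r(u)/V_u(r(u))\ge\Gamma$. Let $s(u)$ be the least power of two with $s(u)^2\ge4r(u)V_u(r(u))$. Then

$$
s(u)\le4r(u)/\sqrt\Gamma . \tag{20}
$$

For a slot $\omega\in\Omega$ of worker $u$, let $Z(\omega)$ be the set of its successors in $\Omega$ that occur at most $r(u)$ epochs later. Its size is at most $2r(u)V_u(r(u))$. Hence $|Z(\omega)|\pi_l\le1/2$ whenever $s(u)$ divides $l$.

Any $ks(u)$ consecutive link indices include $k$ multiples of $s(u)$. By (17), the probability that $Z(\omega)$ contains a hit for each of these indices is at most $2^{-k}$. A union bound over $\omega$ and the first index bounds the probability of any such event by

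$$
NM2^{-k}\le20\,bt^2k\,2^{-k}\le1/4,
$$

where we used $2^k/k\ge2^{k/2}\ge(4bt)^4$.

Suppose that none of these events occurs but a full path exists. Start at $l=1$. Let $u$ be the worker of $\omega_l$. As long as $l+ks(u)\le M$, replace $l$ by $l+ks(u)$ and repeat.

Each replacement advances time by more than $r(u)$ epochs. Otherwise $\omega_{l+1},\dots,\omega_{l+ks(u)}$ would all lie in $Z(\omega_l)$. By (20), the total increase in $l$ is therefore at most $4kt/\sqrt\Gamma$. When the procedure stops,

$$
M<l+ks(u)\le1+8kt/\sqrt\Gamma,
$$

which contradicts the choice of $M$. Lemma B.1, together with (18) and (19), now gives the fourth term.

### D. The Remaining Claims

Let $u$ attain the minimum in (5). Then $V_u(2t)\ge V_v(t)$ and $H_u(2t)/(2t)^2\le H_u(t)/t^2$. The bracket in (5) is therefore at least $B_u(2t)/\Lambda^5\ge\mathcal E_v(2t)/\Lambda^5$.

For a uniform variance bound, multiply (14) by $\min\{1,\sigma^2/(2L\epsilon)\}$. By (15), the variance becomes at most $\sigma^2$ everywhere, and $\epsilon$ becomes $\min\{\epsilon,\sigma^2/(2L)\}$. The Gaussian instance already has variance $\sigma^2$ everywhere. ∎

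## Appendix C: Proof of Corollary V.1

(a) Connectivity gives $V_v(r)\ge\min\{r,n\}$, so $H_v(r)\le2+\ln r+r/n$. Hence

$$
B_v(r)\le\frac{\sigma D}{\sqrt{r\min\{r,n\}}}+LD^2\Big(\frac{2+\ln r}{r^2}+\frac1{nr}\Big).
$$

The right side multiplied by $r^2$ is nondecreasing. Theorem IV.1(b) with $\gamma=2$ gives the gap, and Corollary IV.2 gives the regret.

(b) Here $V_v(r)\asymp\min\{r^\kappa,n\}$ and $H_v(t)\asymp1+t/n$, with constants depending on $\kappa$. The upper bound is Theorem IV.1(b) with $\gamma=\kappa+2$. The lower bound follows from the first three terms of (5).

(c) We have $V_v(r)=b_0$ for $r\le\tau$ and $V_v(r)=nb_0$ for $r>\tau$. Thus

$$
H_v(t)\le1+\frac{\min\{t,\tau\}}{b_0}+\frac t{nb_0},
$$

and the upper bound follows by summing in Corollary IV.2.

For the lower bound, the random instance in (13) depends only on $N'$. Taking $N'=2m$ covers all workers and all epochs $t\le T$, which gives regret at least $c\sigma D\sqrt m$. Taking $N'=2b_0\tau$ covers all workers and all epochs $t\le\tau$, which gives regret at least $c\sigma Dn\sqrt{b_0\tau}$. ∎
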